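# It takes two: On noise-robust potential functions that learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unhinged loss is robust to random classification noise, but Long and Servedio (2021) showed that minimizing it can be no better than guessing. They asked for potential functions that combine robustness with accuracy. We show that both can be had in full if the potential sees two examples at a time. We give a fixed potential of two margins that noise merely rescales. On every distribution that is separable with a margin, and at every noise rate below 1/2, gradient descent on it converges at a polynomial rate to a perfect classifier. We also determine, nearly exactly, how many examples a robust potential must see to escape polynomial dependence on the margin $\gamma$. In $\mathbb R^d$, with at most $d-2$ examples the cost of learning is $\Omega(\gamma^{-1/3}/d)$ for every model, while $O(d^{1+\xi})$ examples, for any $\xi>0$, make it polynomial in $d$ and $\log(1/\gamma)$.

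## 1 Introduction

Long and Servedio (2021) close their study of the unhinged loss by asking whether some potential function can be both robust to label noise and useful for learning. They single out symmetric potentials and the multiclass setting. This paper answers their question.

**Background.** Long and Servedio (2010) proved that random classification noise can defeat every convex potential of the kind used in boosting. A *symmetric* potential, one for which $\phi(a)+\phi(-a)$ is constant, avoids this problem: noise only shifts and rescales its expectation (Ghosh et al., 2015; van Rooyen et al., 2015). The only convex symmetric potentials are linear, like the unhinged loss $1-a$, whose minimizer can have error 1/2 on clean separable data (Long and Servedio, 2021).

Dropping convexity does not suffice. Up to a constant, the values and gradients of a symmetric potential have the form $\mathbf E[y\,q(x)]$, whatever the model. Feldman (2011) proved that conjunctions, which have an inverse-polynomial margin, cannot be learned at polynomial cost from estimates of such correlations.

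**This paper.** We keep symmetry and let the potential depend on the margins $a,b$ of two independent examples. Our potential is

$$\Phi(a,b)=1-\frac{a+b}{\rho(a)+\rho(b)},\qquad \rho(a)=\begin{cases}(1+a^2)/2&\text{if }|a|\le1,\\ |a|&\text{if }|a|>1.\end{cases}\tag{1}$$

It is the unhinged loss after a smoothed $\ell_1$ normalization over a batch of size two. It is exactly as robust as the unhinged loss, yet descent on it cannot stall at a poor classifier (Section 3).

It follows that gradient descent and boosting both learn, without knowing or estimating the noise rate $\eta$ (Section 4). A stochastic version is a parameter-free Perceptron that reaches error $\epsilon$ from $O\big((\eta+\epsilon)/((1-2\eta)^2\gamma^2\epsilon^2)\big)$ examples. Section 5 treats the multiclass setting.

Section 6 considers all robust potentials of $m$ examples, with arbitrary models and optimizers. Table 1 summarizes the outcome. We also show that robust potentials of polynomially many examples can learn every class that is learnable from statistical queries.

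| Examples per term | Cost of learning margin-$\gamma$ halfspaces in $\mathbb R^d$ | Reference |
|---|---|---|
| $m=1$ | not polynomial in $d,1/\gamma,1/\epsilon$ | Feldman (2011) |
| $2\le m\le d-2$ | polynomial in $d,1/\gamma,1/\epsilon$, and $\Omega(\gamma^{-1/3}/d)$ | Theorems 8 and 10 |
| $m=O(d^{1+\xi})$ | polynomial in $d,\log(1/\gamma),1/\epsilon$ | Theorem 10 |

*Table 1: The cost of exact robustness.*

**Related work.** Noise-invariant losses on several examples are known for ranking (Charoenphakdee et al., 2019) and through determinants (Xu et al., 2019). Those results concern minimizers and give no guarantee that descent finds an accurate classifier. Hoffer et al. (2018) proposed $\ell_1$ batch normalization for other purposes.

The idea of cancelling noise by mixing correctly and incorrectly classified examples goes back to Bylander (1994), Cohen (1997) and Blum et al. (1998). The best previous sample bound we know for efficient learning with a margin is $\tilde O(1/((1-2\eta)^2\gamma^2\epsilon^2))$ (Diakonikolas, Diakonikolas, Kane, Wang and Zarifis, 2023; Chandrasekaran et al., 2024). Like loss correction (Natarajan et al., 2013), these two algorithms take $\eta$ as an input or search over it.

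## 2 Preliminaries

**Separable data and noise.** A distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$ has *margin* $\gamma$ if, for some unit vector $w$, almost surely $\|x\|\le1$ and $y(w\cdot x)\ge\gamma$. Flipping each label independently with probability $\eta<1/2$ gives $\mathcal D_\eta$. We write $\beta=1-2\eta$.

Expectations are over the clean distribution unless stated otherwise, and $\mathrm{err}(f)=\Pr[yf(x)\le0]$. We identify a vector $v$ with the function $x\mapsto v\cdot x$.

**Robust potentials of several examples.**

**Definition 1.** A function of $m$ examples has *degree* $k\ge1$ if it has the form

$$\Psi=\sum_{S\subseteq[m],\,|S|=k}q_S(x_1,\dots,x_m)\prod_{i\in S}y_i .$$

Noise multiplies the expectation of such a function by $\beta^k$. So a potential that is a constant plus a function of degree $k$ has the same minimizers and gradient directions at every noise rate, for every model. Symmetric potentials are the case $m=k=1$.

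## 3 A robust potential on which descent cannot stall at a poor classifier

For a bounded function $f$, let

$$P(f)=\mathbf E\big[\Phi(yf(x),\,y'f(x'))\big],$$

where the two examples are drawn independently from $\mathcal D$. Define $P_\eta$ likewise from $\mathcal D_\eta$. Note that $P(0)=1$.

Write $N=\rho(a)+\rho(b)$ and $G=(a+b)/N$, so that $\Phi=1-G$, $N\ge1$ and $|G|\le1$. Subscripts on $G$ denote partial derivatives.

**Lemma 2.** *For all real $a,b$:*

1. $G_a,G_b\ge0$ *and* $G_a+G_b\le2$.
2. $aG_a+bG_b\le G_a+G_b$.
3. $N(G_a+G_b)\ge2(1-|G|)$, *and* $N(G_a+G_b)\ge1$ *if* $ab\le0$.
4. *For $|p|,|q|\le1$, the derivative of $t\mapsto G(a+tp,b+tq)$ is $10$-Lipschitz.*

*Proof.* The derivative $\rho'(a)$ is $a$ clipped to $[-1,1]$. We have $G_a=(1-G\rho'(a))/N\ge0$, and similarly for $G_b$. Hence

$$N(G_a+G_b)=2-G\,(\rho'(a)+\rho'(b)).\tag{2}$$

Since $\rho'$ is odd and nondecreasing, the subtracted term is nonnegative, which gives part 1. That term is at most $2|G|$, and it is at most $1$ when $ab\le0$. This gives part 3.

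For part 2, note that $0\le\rho(a)-a\rho'(a)=(1-\rho'(a)^2)/2\le1-|\rho'(a)|$. Therefore

$$N(aG_a+bG_b)=G\big(N-a\rho'(a)-b\rho'(b)\big)\le2-|\rho'(a)|-|\rho'(b)|,$$

and the right side is at most (2).

For part 4, the first derivatives are continuous and piecewise smooth, with

$$NG_{aa}=-2\rho'(a)G_a-G\rho''(a),\qquad NG_{ab}=-\rho'(a)G_b-\rho'(b)G_a.$$

Thus $|G_{aa}|+2|G_{ab}|+|G_{bb}|\le4(G_a+G_b)+2\le10$. ∎

Parts 2 and 3 are the conditions that matter. Part 2 says that inflating a classifier earns little. Part 3 says that a misclassified example exerts a force whenever it is paired with a correct one.

A symmetric potential of one margin cannot do both. The analogue of part 2 makes it flat for $a>1$, and symmetry then makes it flat for $a<-1$. A potential of two margins can be insensitive to scale and still respond to their ratio.

Let $s(f)=\mathbf E[G_a+G_b]$, evaluated at the two margins of $f$.

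**Theorem 3.** *For every $\mathcal D$ and every bounded $f$:*

1. $P_\eta(f)=1-\beta+\beta P(f)$.
2. $\mathrm{err}(f)^2\le P(f)$, *and $P(f)=0$ exactly when $yf(x)\ge1$ almost surely.*
3. *If $f^*$ is bounded and $yf^*(x)\ge\lambda$ almost surely, then*
$$\frac{d}{dt}P\big(f+t(f^*-f)\big)\Big|_{t=0}\le-(\lambda-1)\,s(f).$$
4. *If $P(f)\le1$ and $|f|\le R$ with $R\ge1$, then* $\mathrm{err}(f)\le6R\,s(f)$ *and* $P(f)\le26R\,s(f)$.

In particular, take any convex class of bounded functions containing some $f^*$ with $yf^*(x)\ge2$. At every noise rate, each stationary point of $P_\eta$ over the class with value at most $P_\eta(0)$ is a global minimizer and has zero error.

*Proof.* Since $\rho$ is even, the denominator in (1) does not depend on the labels. So $G$ has degree one, which gives part 1. Part 2 holds because $\Phi\ge1$ when $a,b\le0$, and $\Phi=0$ exactly when $a,b\ge1$.

For part 3, let $a^*,b^*$ be the margins of $f^*$. The derivative equals $-\mathbf E[G_a(a^*-a)+G_b(b^*-b)]$, and parts 1 and 2 of Lemma 2 give the bound.

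For part 4, put $e=\mathrm{err}(f)$ and $S=\mathbf E[N(G_a+G_b)]\le2R\,s(f)$. Part 3 of Lemma 2 gives

$$2e(1-e)\le S,\qquad \mathbf E[1-|G|]\le S/2.$$

Let $\mathcal B$ be the event that both margins are nonpositive. We have $G\le0$ on $\mathcal B$ and $\mathbf E[G]\ge0$, so $\mathbf E[|G|\mathbf 1_{\mathcal B}]\le1-e^2$. Hence

$$e^2=\Pr[\mathcal B]\le S/2+1-e^2.$$

If $e>4/5$, this forces $S>1/2$. If $e\le4/5$, then $S\ge2e/5$. In both cases $e\le3S$. Finally,

$$P(f)\le\mathbf E[1-|G|]+2\Pr[G<0]\le S/2+4e\le13S.\qquad∎$$

## 4 Implicit bias

On the unhinged loss, gradient descent heads for the centroid classifier, and coordinate descent keeps choosing the same coordinate (Long and Servedio, 2021). We now examine both methods on $\Phi$.

### 4.1 Gradient descent

**Theorem 4.** *Let $\mathcal D$ have margin $\gamma$, and let $0<\alpha\le1/10$. Set $v_0=0$ and $v_{t+1}=v_t-\alpha\nabla P_\eta(v_t)$. Then*

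$$\sum_{t\ge0}\mathrm{err}(v_t)\le\frac{96}{\alpha\beta\gamma^3},$$

*and $v_t$ converges to a vector $v_\infty$ with $y(v_\infty\cdot x)\ge1$ almost surely.*

*Proof.* The iterates are those of gradient descent on $P$ with step $\alpha'=\alpha\beta$. By Lemma 2, $P$ is $10$-smooth, so $P(v_t)\le1$ for all $t$. The same lemma gives $\|\nabla P(v_t)\|\le s_t\le2$, where $s_t=s(v_t)$.

Apply part 3 of Theorem 3 to $u=2w/\gamma$:

$$\|v_{t+1}-u\|^2\le\|v_t-u\|^2-2\alpha's_t+\alpha'^2s_t^2\le\|v_t-u\|^2-\alpha's_t.$$

So $\|v_t\|\le4/\gamma$ and $\sum_ts_t\le4/(\alpha'\gamma^2)$. Part 4 with $R=4/\gamma$ gives the stated bound and shows that $P(v_t)\to0$.

A cluster point $v_\infty$ therefore has $P(v_\infty)=0$, so its margins are almost surely at least $1$. Part 3 with $\lambda=1$ gives

$$\|v_{t+1}-v_\infty\|^2\le\|v_t-v_\infty\|^2+\alpha'^2s_t^2.$$

The last terms are summable, so the whole sequence converges. ∎

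**Class-dependent noise.** Suppose the two classes are flipped at unknown rates with $\eta_++\eta_-<1$. Keep only the pairs with opposite labels, that is, use the potential $1-\frac{y-y'}2G(f(x),-f(x'))$. Noise multiplies the expectation of its second term by $\beta=1-\eta_+-\eta_-$.

The bounds on $\|v_t\|$ and $\sum_t s_t$ above hold with $s_t$ restricted to these pairs. Let $\pi_\pm$ be the class probabilities, $e_\pm$ the error rates on the two classes, and $\bar e$ the average of $e_+$ and $e_-$. A pair has opposite labels and exactly one error with probability

$$2\pi_+\pi_-(e_++e_--2e_+e_-)\ge4\pi_+\pi_-\bar e(1-\bar e).$$

Part 3 of Lemma 2 then gives $\sum_t\bar e_t(1-\bar e_t)\le8/(\pi_+\pi_-\alpha\beta\gamma^3)$. So gradient descent again recovers the classifier, up to sign.

### 4.2 Coordinate descent

In boosting, $x\in[-1,1]^d$ lists the predictions of the base classifiers, and $y(w\cdot x)\ge\gamma$ for some $w$ with $\|w\|_1=1$. Let $R=2/\gamma$ and $v_0=0$. In round $t$, choose the signed coordinate vector $e$ of steepest descent for $P_\eta$. Then let $v_{t+1}$ minimize $P_\eta$ on the segment from $v_t$ to $Re$. This is the Frank–Wolfe form of boosting.

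**Theorem 5.** *With any fixed tie-breaking rule, the iterates do not depend on $\eta$. One of the first $2T$ iterates has error $O(1/(\gamma^4T))$.*

*Proof.* The first claim follows from part 1 of Theorem 3. Also, $P(v_t)$ is nonincreasing.

Let $\Gamma_t=-\nabla P(v_t)\cdot(Re-v_t)$. The choice of $e$ and part 3 of Theorem 3, applied to $Rw$, give $\Gamma_t\ge s(v_t)$. By Lemma 2, $\Gamma_t\le4R$, and moving a fraction $\Gamma_t/(40R^2)$ along the segment lowers $P$ by at least $\Gamma_t^2/(80R^2)$.

Since $\Gamma_t\ge P(v_t)/(26R)$, this recursion yields $P(v_T)=O(R^4/T)$. Some $t\in[T,2T)$ therefore has $\Gamma_t^2\le80R^2P(v_T)/T=O(R^6/T^2)$. For that $t$, $\mathrm{err}(v_t)\le6R\Gamma_t=O(R^4/T)$. ∎

### 4.3 A Perceptron on pairs

Repl, in (1), $\rho$ by the absolute value, and rescale the gradient on a pair by a factor that ignores the labels. This gives the following rule.

Start at $v_0=0$. In each round draw two examples from $\mathcal D_\eta$, and let $z=v_t\cdot x$ and $z'=v_t\cdot x'$. If exactly one of the predictions $\mathrm{sign}(z)$, $\mathrm{sign}(z')$ disagrees with its observed label, add to $v_t$ the vector

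$$\frac{|z'|\,yx+|z|\,y'x'}{|z|+|z'|}.\tag{3}$$

Here $\mathrm{sign}(0)=1$, and the two weights are equal if $z=z'=0$.

**Theorem 6.** *Let $\mathcal D$ have margin $\gamma$, and let $e_t$ be the clean error of $\mathrm{sign}(v_t\cdot x)$. Then*

$$\sum_{t<T}\mathbf E[\min(e_t,1-e_t)]\le\frac1{\gamma^2}+\frac{\sqrt{2\eta T}}{\beta\gamma}.$$

*Proof.* In every round, including those with no change, the update equals

$$\frac{y\,\mathrm{sign}(z)-y'\,\mathrm{sign}(z')}2\cdot\frac{|z'|\,\mathrm{sign}(z)\,x-|z|\,\mathrm{sign}(z')\,x'}{|z|+|z'|}.$$

This is orthogonal to $v_t$ and has norm at most one. It has degree one, so its mean is $\beta$ times its clean mean.

On clean data an update occurs with probability $\mu_t=2e_t(1-e_t)$, and by (3) it has inner product at least $\gamma$ with $w$. On noisy data an update occurs with probability $2\eta(1-\eta)+\beta^2\mu_t$. With $M=\sum_{t<T}\mathbf E[\mu_t]$, we obtain

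$$\beta\gamma M\le\mathbf E[w\cdot v_T]\le\sqrt{\mathbf E\|v_T\|^2}\le\sqrt{2\eta T+\beta^2M}.$$

Solve for $M$ and use $\min(e_t,1-e_t)\le\mu_t$. ∎

A random iterate or its negation thus has expected error at most $\epsilon$ after $O((\eta+\epsilon)/(\beta\gamma\epsilon)^2)$ examples. Another $O(\log(1/\epsilon)/\beta^2)$ examples determine the sign.

## 5 A robust potential for many classes

Now let $y\in[K]$ and $\|x\|\le1$. Suppose some $W^*\in\mathbb R^{K\times d}$ of Frobenius norm at most one satisfies $(W^*x)_y\ge(W^*x)_j+\gamma$ for all $j\ne y$, where $\gamma\le1$. Noise replaces the label by a uniform one with probability $1-\beta$.

We work in the space of matrices whose columns sum to zero, and center $W^*$ so that it lies there. For a score vector $z$, let

$$\rho_K(z)=\tfrac12+\max_p\big(p\cdot z-\tfrac12\|p\|^2\big),$$

where $p$ ranges over probability vectors. This is the sparsemax function of Martins and Astudillo (2016). It is convex, $1$-Lipschitz and $1$-smooth. The difference $\rho_K(z)-z_y$ is nonnegative. It vanishes if $z_y$ exceeds all other scores by at least $1$, and it is at least $1/4$ if another score is as large as $z_y$.

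Put $B=1/\gamma$ and use the pair potential $-(Wx)_y\,\big(2B-\rho_K(Wx')\big)$. Its expectation is $-H$, where

$$H=JY,\qquad J(W)=\mathbf E[(Wx)_y],\qquad Y(W)=2B-\mathbf E[\rho_K(Wx)].$$

Noise multiplies $J$ by $\beta$ and leaves $Y$ unchanged, so it only rescales $H$.

**Theorem 7.** *Gradient descent on the noisy potential, from $W_0=0$ with step $\gamma/5$, satisfies $\sum_{t\ge1}\mathrm{err}(W_t)=O(\beta^{-3/2}\gamma^{-11/2})$, independently of $K$ and $d$.*

*Proof.* This is ascent on $H$ with step $\alpha'=\beta\gamma/5$. Let $c=2B-J-Y$, so that $0\le\mathrm{err}\le4c$. Note that $\gamma/2\le J(W^*)\le1$.

Where $J,Y\ge0$ we have $H\le B^2$ and $\|\nabla H\|\le J+Y\le2B$. Along a step from such a point, $H$ has smoothness at most $2+\max|J|\le5B$. Moving by $\theta\nabla H$ with $\theta\le\alpha'$ therefore raises $H$ by at least $\theta\|\nabla H\|^2/2$.

At the origin, $J=0$, $Y\ge B$ and $\|\nabla H\|\ge1/2$. By continuity, $J$ and $Y$ are positive from then on. Moreover $H(W_t)\ge\alpha'/8$ for $t\ge1$, and $\alpha'\sum_t\|\nabla H(W_t)\|^2\le2B^2$.

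Let $U=BW^*/J(W^*)$. Its margins are at least one, so $J(U)=Y(U)=B$. Also $\|U\|\le2B^2$. Since $J$ is linear and $Y$ is concave, at each iterate

$$\nabla H\cdot(U-W)\ge B(J+Y)-2JY\ge\tfrac12(J+Y)\,c\ge c\sqrt H.$$

Expanding $\|W_{t+1}-U\|^2$ and summing gives $2\alpha'\sum_tc(W_t)\sqrt{H(W_t)}\le4B^4+2\alpha'B^2$. The lower bound on $H(W_t)$ completes the proof. ∎

## 6 How many examples a robust potential needs when the margin is tiny

Noisy halfspaces can be learned in time polynomial in $d$ and $\log(1/\gamma)$ (Blum et al., 1998). We now ask whether a robust potential can match this dependence on the margin.

An *$(m,k)$-learner* adaptively submits functions $\Psi$ of $m$ examples, of degree $k$ and bounded by one. It receives each expectation under $\mathcal D_\eta^m$ to within a tolerance $\tau$. Its *cost* is the larger of $1/\tau$ and the number of queries. These are $m$-wise statistical queries (see Feldman and Ghazi, 2017), restricted to robust ones.

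Derivatives with respect to model parameters preserve degree. So the definition covers optimizers that use estimated values and bounded gradients of a robust potential. For example, $k=1$ covers networks with batch normalization that are trained on a symmetric loss.

### 6.1 Up to $d-2$ examples are not enough

**Theorem 8.** *Let $m\le d-2$, $k\ge1$ and $\gamma\le1/5$. Suppose an $(m,k)$-learner makes $T$ queries of tolerance $\tau$. Suppose that on every clean distribution with margin $\gamma$ it outputs, with probability at least $2/3$, a classifier whose error differs from $1/2$ by at least $1/10$. Then*

$$T/\tau^2\ge\frac1{45d^3\gamma}-25.$$

The proof conditions on all but one example, which leaves a problem in the plane. The planar lemma below is in the spirit of the discrepancy bound of Hatami et al. (2020).

**Lemma 9.** *Let $\omega$ be uniform on the unit disc and $\theta$ uniform on the unit circle. For $|q|\le1$ and $\delta>0$, let*

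$$A(\omega)=\tfrac12\mathbf E_\theta\big[q(\theta,\omega\cdot\theta+\delta)-q(\theta,\omega\cdot\theta-\delta)\big].$$

*Then $\mathbf E[A^2]\le3\delta$.*

*Proof.* We may assume $\delta\le1$. Let $F$ equal $A/\pi$ on the disc and zero elsewhere. Let $F_\theta(t)$ be its integral over the line $\omega\cdot\theta=t$. The function $g_\theta(t)=F_\theta(t-\delta)-F_\theta(t+\delta)$ is supported in $[-2,2]$, so

$$\mathbf E[A^2]=\tfrac12\mathbf E_\theta\int q(\theta,t)g_\theta(t)\,dt\le\big(\mathbf E_\theta\|g_\theta\|_2^2\big)^{1/2}.$$

The Fourier transform of $F_\theta$ at $r$ is $\hat F(r\theta)$. By Plancherel's theorem, the bound $\sin^2u\le|u|$, and polar coordinates,

$$\mathbf E_\theta\|g_\theta\|_2^2=\mathbf E_\theta\int_{\mathbb R}4\sin^2(2\pi r\delta)\,|\hat F(r\theta)|^2\,dr\le8\delta\|F\|_2^2=\frac{8\delta}\pi\mathbf E[A^2].$$

Together these give $\mathbf E[A^2]\le8\delta/\pi$. ∎

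*Proof of Theorem 8.* Let $n=d-1$ and $\delta=5\gamma$. Draw a hidden vector $u$ uniformly from the unit ball of $\mathbb R^n$. To generate an example, draw $a$ uniformly from that ball and a uniform sign $y$, and set

$$x=\tfrac13\,(a,\;u\cdot a+\delta y).$$

The unit vector in the direction $(-u,1)$ has margin at least $\gamma$.

First consider $\Delta(u)=\mathbf E[y_iq\mid u]$, where $|q|\le1$ and $q$ may depend on all the inputs and on the labels other than $y_i$. Condition on $a_j,y_j$ for $j\ne i$. Choose a plane $L$ orthogonal to these $m-1\le n-2$ vectors. Condition also on the components of $u$ and $a_i$ orthogonal to $L$, and on the length $\ell$ of the projection of $a_i$ onto $L$.

All examples other than the $i$th are now fixed. The projections of $u$ and $a_i$ onto $L$ are $r\omega$ and $\ell\theta$, where $r$ is fixed and $\omega,\theta$ are independent and distributed as in Lemma 9. That lemma, with $\delta/(r\ell)$ in place of $\delta$, and Jensen's inequality give

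$$\mathbf E[\Delta(u)^2]\le3\delta\,\mathbf E[1/(r\ell)].$$

The projection of a uniform point of the ball onto a plane has density at most $n/(2\pi)$. Its length is thus below $t$ with probability at most $nt^2/2$, and its expected inverse length is at most $\sqrt{2n}$. Given $L$, the variables $r$ and $\ell$ are independent, and $r$ is at least the length of the projection of $u$. Hence $\mathbf E[\Delta(u)^2]\le6n\delta$.

Now let $\Psi$ be any query. Average it over its label arguments one at a time, holding the inputs fixed. The final result is zero, since $k\ge1$. Each of the $m$ successive differences has the form $y_iq$ treated above. By the triangle inequality,

$$\mathbf E_u\big[(\mathbf E[\Psi\mid u])^2\big]\le6m^2n\delta\le30d^3\gamma.\tag{4}$$

Consider the run in which every query is answered by zero. Its queries and its output $h$ are independent of $u$. By (4), all these answers are valid except with probability $30d^3\gamma T/\tau^2$. By (4) applied to $yh(x)$, the error of $h$ differs from $1/2$ by at least $1/10$ with probability at most $25\cdot30d^3\gamma$. Against an oracle that answers zero whenever it may, success therefore requires $30d^3\gamma(T/\tau^2+25)\ge2/3$. ∎

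### 6.2 Slightly more than $d$ examples are enough

**Theorem 10.** *The following learners exist. Each succeeds with probability at least $2/3$, and its run is unchanged if all answers are multiplied by the same positive number.*

1. *A $(2,1)$-learner that attains error $\epsilon$ on distributions with margin $\gamma$, at cost $\mathrm{poly}(d,1/\gamma,1/\epsilon,1/\beta)$.*
2. *For each fixed $\xi>0$, an $(O(d^{1+\xi}),O(1))$-learner that does so, up to the sign of its output, at cost $\mathrm{poly}(d,\log(1/\gamma),1/\epsilon,1/\beta)$.*
3. *For any class that a deterministic algorithm learns to error $\epsilon$ from $Q$ statistical queries of tolerance $\sigma$, a $(\mathrm{poly}(Q/\sigma),1)$-learner with error $2\epsilon$ and cost $\mathrm{poly}(Q,1/\sigma,1/\epsilon,1/\beta)$.*

In part 2, one evaluation of the unhinged loss settles the sign.

Theorem 8 works because every robust query is nearly zero. Appendix A shows that this is the only obstacle: a single query with a noticeable clean expectation lets a learner simulate any statistical query algorithm. The main work is to find such a query for halfspaces with no margin assumption.

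**Lemma 11.** *Let $k\ge\max(14,\,2+2/\xi)$ be even, and let $m=\lceil32k^2d^{1+\xi}\rceil$. There is a function $\Psi_0$ of $m$ examples, of degree $k$ and bounded by one, that is at least $1/(4m(2d)^{k/2})$ on every strictly linearly separable sample in $\mathbb R^d$.*

We use this form of the Forster transform (Forster, 2002; Diakonikolas, Tzamos and Kane, 2023). Given $m$ nonzero vectors in $\mathbb R^d$, there are a subspace $V$ of some dimension $r\ge1$ containing $m'\ge rm/d$ of them, and an invertible map $A$ on $V$, such that the vectors $u_i=Ax_i/\|Ax_i\|$, for $x_i\in V$, satisfy $\sum_iu_iu_i^\top\succeq\frac{m'}{2r}I_V$.

*Proof.* Apply the transform to the inputs, ignoring the labels, and keep the examples in $V$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $u_i$. Then

$$\sum_j\Pi_{ij}^2=\Pi_{ii}\le\lambda:=2d/m.$$

If the sample is separable, this column space contains a vector $z$ with $y_iz_i>0$ for all $i$. Since $\sum_i|z_i|=z\cdot y=z\cdot\Pi y$, we get

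$$\max_i|(\Pi y)_i|\ge1.\tag{5}$$

For random labels each coordinate would typically be only about $\sqrt\lambda$. We detect the difference with a function of degree exactly $k$.

Let $e_k$ be the $k$th elementary symmetric polynomial, and put

$$E_i=k!\,e_k(\Pi_{i1}y_1,\dots,\Pi_{im'}y_{m'}).$$

Let $p_l=\sum_j(\Pi_{ij}y_j)^l$. Then $p_1=(\Pi y)_i$, and $|p_l|\le\lambda^{l/2}$ for $l\ge2$. The expansion of $e_k$ in power sums reads

$$E_i=\sum_{\pi\in S_k}\mathrm{sgn}(\pi)\prod_{\text{cycles }C\text{ of }\pi}p_{|C|}.$$

At most $k^l$ permutations move exactly $l$ points, and none moves exactly one. With $\nu=k\sqrt\lambda$, it follows that

$$|E_i-p_1^k|\le\sum_{l=2}^k\nu^l|p_1|^{k-l}\le\tfrac12\max(|p_1|,2\nu)^k.$$

As $k$ is even, $E_i\ge\frac12(\Pi y)_i^k-\frac12(2\nu)^k$.

Our parameters give $2\nu\le d^{-\xi/2}/2$, and so $m(2\nu)^k\le33k^22^{-k}\le1/2$. By (5), $\sum_iE_i\ge1/4$ on separable samples. For arbitrary labels, $|E_i|\le(\sum_j|\Pi_{ij}|)^k\le(2d)^{k/2}$. Take $\Psi_0=\sum_iE_i/(m(2d)^{k/2})$, and $\Psi_0=0$ if some input is zero. ∎

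## 7 Discussion

The conflict between robustness and learning that Long and Servedio observed is a property of potentials that score one example at a time. For data with a margin, a second example removes it. For arbitrary halfspaces the number of examples needed is $d^{1+o(1)}$.

The results have limits. Theorems 4, 5 and 7 concern exact expectations, and Theorem 6 is the finite-sample result. Theorems 5 and 7 need a lower bound on the margin. The learners of Theorem 10 are simulations, and it would be good to replace them by descent on one natural potential. Theorem 8 does not apply to algorithms that inspect individual examples or gather label-free statistics separately. We leave open whether $O(d)$ examples per term suffice.

## A One noticeable query is enough

A statistical query splits into a label-free query $\mathbf E[r(x)]$ and a correlation $c(q)=\mathbf E[yq(x)]$, with $|r|,|q|\le1$. At the price of a factor of two, we assume each query is of one of these kinds. We also assume $\epsilon,\sigma\le1/8$.

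**Lemma 12.** *Fix $k$. Suppose an algorithm learns a class to error $\epsilon$ from $Q$ statistical queries of tolerance $\sigma$. Suppose we are given a function $\Psi_0$ of $m$ examples, of degree $k$ and bounded by one, whose clean expectation $\theta$ satisfies $|\theta|\ge\kappa$. Then an $(m+1,k)$-learner attains error $2\epsilon$ at cost $\mathrm{poly}(Q,1/\sigma,1/\epsilon,1/\kappa,1/\beta)$. For even $k$, we require the class to be closed under negation, and the guarantee is up to sign. The learner uses only ratios and comparisons of answers.*

*Proof.* Dividing the answer for $\Psi$ by the answer for $\Psi_0$ gives $\mathbf E[\Psi]/\theta$ to within $O(\tau/(\kappa^2\beta^k))$. Run the simulation below once for each guess of $\theta$ on an inverse-polynomial grid, stopping each run after $Q$ queries. For the closest guess, we know the clean expectation of every query to any desired inverse-polynomial accuracy.

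A label-free query is answered by the ratio for $\Psi_0\cdot r(x_{m+1})$, which is $\mathbf E[r]$.

For a correlation, the query $\prod_{i\le k}y_iq(x_i)$ gives $c(q)^k$, and hence $|c(q)|$. Answer zero until the first $q_0$ for which the estimate of $|c(q_0)|$ exceeds $\sigma/2$. For $q_0$ and each later $q$, estimate $c(q_0)^{k-1}c(q)$ and divide by $|c(q_0)|^{k-1}$. For odd $k$ these are valid answers for the target. For even $k$ they are valid either for the target or for its negation.

Among the outputs $h$ of all runs, return the one with the largest answer to $\prod_{i\le k}y_ih(x_i)$. This answer estimates $\beta^kc(h)^k$, so an inverse-polynomial tolerance loses at most another $\epsilon$. ∎

*Proof of Theorem 10.* For part 1, we have $\|\mathbf E[yx]\|\ge\gamma$, so some coordinate of $\mathbf E[yx]$ has magnitude at least $\gamma/\sqrt d$. Take as $\Psi_0$ the coordinate of $yx$ whose answer is largest in magnitude. For part 2, take $\Psi_0$ from Lemma 11.

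In both cases apply Lemma 12 to the following known result. Halfspaces with margin $\gamma$ are learnable from statistical queries whose number and inverse tolerance are $\mathrm{poly}(d,\log(1/\gamma),1/\epsilon)$ (Blum et al., 1998; Dunagan and Vempala, 2008; see also Balcan and Feldman, 2013).

For part 3 we use randomized rounding, as in Impagliazzo et al. (2022). Give each of the $Q$ queries an independent, uniformly shifted grid of spacing $\sigma$. In the *ideal run*, answer each label-free query by rounding its exact value to its grid, and answer each correlation by zero.

List the correlations queried in this run, followed by its output, as $q_1,q_2,\dots$. Some $q_i$ has $|c(q_i)|>\sigma$. Otherwise all answers would be valid while the output would be inaccurate.

With probability at least $9/10$ over the shifts, no exact value in the ideal run is within $\sigma/(20Q)$ of a rounding boundary. Fix such shifts. Now replace the exact values by averages over $m=\mathrm{poly}(Q/\sigma)$ unlabeled inputs $X$, and call the resulting list $q_1^X,q_2^X,\dots$, padded with zeros to length $Q+1$. By Hoeffding's inequality, it agrees with the ideal list with probability at least $1-\sigma/4$.

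Hence one of the degree-one functions $y_0\,q_i^X(x_0)$ has clean expectation at least $\sigma/2$ in magnitude. Take as $\Psi_0$ the one whose answer is largest in magnitude, and apply Lemma 12 with $\kappa=\sigma/4$. ∎

## References

- M.-F. Balcan and V. Feldman. Statistical active learning algorithms. NIPS, 2013.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- T. Bylander. Learning linear threshold functions in the presence of classification noise. COLT, 1994.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.
- N. Charoenphakdee, J. Lee and M. Sugiyama. On symmetric losses for learning from corrupted labels. ICML, 2019.
- E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. FOCS, 1997.
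- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. COLT, 2023.
- I. Diakonikolas, C. Tzamos and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC, 2023.
- J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.
- V. Feldman. Distribution-independent evolvability of linear threshold functions. COLT, 2011.
- V. Feldman and B. Ghazi. On the power of learning from k-wise queries. ITCS, 2017.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.
- H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. CCC, 2020.
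- E. Hoffer, R. Banner, I. Golan and D. Soudry. Norm matters: efficient and accurate normalization schemes in deep networks. NeurIPS, 2018.
- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- P. Long and R. Servedio. The perils of being unhinged. arXiv:2112.04590, 2021.
- A. Martins and R. Astudillo. From softmax to sparsemax. ICML, 2016.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. NIPS, 2013.
- B. van Rooyen, A. Menon and R. Williamson. Learning with symmetric label noise: The importance of being unhinged. NIPS, 2015.
- Y. Xu, P. Cao, Y. Kong and Y. Wang. $L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. NeurIPS, 2019.
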